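# ON ROOT FINDING FROM SAMPLE AVERAGES: WHEN IS THE LAW OF LARGE NUMBERS ENOUGH?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the equation $h(\theta)\equiv g(\theta,F(\theta))=0$ on a compact convex set, where $F(\theta)$ is a long-run average observed by running a system over finite windows. We determine what can be achieved when the averages converge only for each $\theta$ separately, with no rate and no uniformity. Windows restart from a fixed distribution. The window estimates have bounded second moments, and their means are Hölder in $\theta$ with constants at most exponential in the window length.

Given a class of continuous fields $h$, each with a unique zero, we prove an exact criterion. Some procedure drives the operating point a.s. to the zero in every such model if and only if zeros are stable, within the class, under bounded pointwise convergence near the zero. The criterion holds under Gladyshev's condition, and for gradient fields whose only stationary point is an interior minimum. It fails under the usual hypothesis of the ODE method: in dimension two or more, no procedure finds the equilibrium of every smooth, globally exponentially stable field, even in probability.

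For uniformly bounded classes, we obtain a companion criterion for positive recurrent countable Markov chains with Hölder transition probabilities, observed without restarts. In the restarted setting, any prescribed rate for the bias at the zero alone removes all restrictions on the field except uniqueness of the zero. Under classical local conditions, the restarted procedures can also attain the Polyak–Ruppert limit law.

## 1. INTRODUCTION

Tuning a queueing network, or another discrete event system, often comes down to solving

$$h(\theta)\equiv g(\theta,F(\theta))=0,\qquad \theta\in\Theta. \tag{1.1}$$

Here $g$ is known, and $F(\theta)$ is a long-run average along a trajectory $\xi_1,\xi_2,\ldots$ of the system operated at $\theta$:

$$F(\theta)=\lim_{L\to\infty}\frac1L\sum_{\ell=1}^L f(\theta,\xi_\ell). \tag{1.2}$$

The natural adaptation of the Robbins–Monro method [22] holds $\theta_n$ fixed over a window of $\ell_{n+1}$ transitions, forms the sample average $Y_{n+1}$, and sets

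$$\theta_{n+1}=\Pi_\Theta\{\theta_n+a_{n+1}g(\theta_n,Y_{n+1})\}. \tag{1.3}$$

Following Wardi [25] and Dupuis and Simha [10], Bartusek and Makowski [4] studied (1.3) from a deliberately minimal starting point, namely the law of large numbers (1.2). They expected convergence of the noiseless recursion to carry over once the windows grow. Their proof, by the ODE method, added a large deviations bound that is uniform in $\theta$ and in the initial state. They left open countable state spaces, random windows and weaker conditions on $g$. They also proposed restarting each window from a fixed distribution.

For a single known model the expectation is correct. By dominated convergence, the $\ell_n$ can be chosen inductively so that the $n$th error exceeds $1/n$ with probability at most $2^{-n}$. That choice, however, uses the very laws that are unknown. The real question is whether one procedure can succeed for all systems obeying (1.2).

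Later work has weakened the hypotheses of [4], but the convergence theorems we know of all secure some uniformity in $\theta$. The Poisson equation approach [2,5,6] rests on a common drift condition, and Li et al. [18] use a common Wasserstein contraction rate. For growing windows in adaptive Monte Carlo, Chimisov et al. [7] need at least a drift function for a neighborhood of each parameter. Comte et al. [8] assume drift only near the optimum, and obtain convergence with high probability from nearby starting points. Liu et al. [19] work from a law of large numbers, but with Lipschitz updates and noise that does not depend on $\theta$. Sample-path optimization [23] can use pointwise convergence when the finite-horizon costs are themselves convex. Yu et al. [26] choose windows from the data, with independent errors. None of these results covers systems in which only the limit $h$ has structure and the transients are arbitrary.

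In this paper we answer the question for restarted windows. Besides (1.2), we assume bounded second moments and Hölder dependence on $\theta$ over finite horizons. The findings are as follows.

- For a class of continuous fields with unique zeros, a.s. convergence of the operating points is achievable exactly when zeros are stable under local bounded pointwise convergence (Theorem 1). There are parallel criteria for estimation (Theorem 2) and, for uniformly bounded classes, for countable Markov chains without restarts (Theorem 3).
- Gladyshev's condition [13] is enough. So is a gradient structure whose only stationary point is an interior minimum (Corollary 4).
- Global exponential stability of the ODE is not enough in dimension two or more, whatever the algorithm (Corollary 5).
- A prescribed rate for the bias at the zero alone is enough for every field with a unique zero (Theorem 7). Under classical local conditions this robustness has no asymptotic price (Theorem 8).

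Our procedures include a grid search, and they choose windows and operating points from the data. Some departure from (1.3) is unavoidable, since every preset schedule can fail even for a linear field (Proposition 13).

The main idea is to mix window lengths. By a theorem of Gillespie and Hurwitz [12] and Zalcwasser [27], some mixtures of the finite-horizon means converge uniformly. We cannot tell which ones do. It turns out to be enough to wait until a mixture resembles a member of the class.

A related waiting rule appears in Nobel et al. [20], for densities with a known variation bound. Topological criteria for consistency go back to Le Cam and Schwartz [17] and Dembo and Peres [9]. Our search backtracks on a tree, as in Feige et al. [11]. The impossibility proofs use diagonal arguments in the style of [1,14], and the Markov version hides mass in rare events as in Bahadur and Savage [3].

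Sections 2 and 3 give the definitions and Section 4 the results. Sections 5–9 contain the proofs, except for two that are deferred to the appendices. Section 10 discusses limitations and extensions.

Throughout, $\|\cdot\|$ is the Euclidean norm and $\|u\|_B=\sup_{\theta\in B}\|u(\theta)\|$. Open sets are open relative to $\Theta$, and $\Pi_C$ is the projection on a closed convex set $C$.

## 2. THE BASIC INGREDIENTS

Let $\Theta\subset\mathbb R^p$ be compact and convex with non-empty interior. Let $E$ be a Borel state space, and let $f:\Theta\times E\to\mathbb R^d$ and $g:\Theta\times\mathbb R^d\to\mathbb R^q$ be Borel. Write

$$\bar S_L(\theta)=\frac1L\sum_{\ell=1}^Lf(\theta,\xi_\ell),\qquad Z_L(\theta)=g(\theta,\bar S_L(\theta)).$$

A *model* is a family $\{\mathbf P_\theta\}$ of laws for $\xi_1,\xi_2,\ldots$, measurable in $\theta$, with the following property.

**(P)** For each $\theta$, $\bar S_L(\theta)$ converges in $\mathbf P_\theta$-probability to a constant $F(\theta)$, and $g(\theta,\cdot)$ is continuous at $F(\theta)$.

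The law $\mathbf P_\theta$ describes a window started from the fixed initial distribution. It need not be stationary or Markov. The *mean field* is $h(\theta)=g(\theta,F(\theta))$.

A model is *regular* if, in addition, the following hold.

**(R1)** $\sup_{\theta,L}\mathbf E_\theta\|Z_L(\theta)\|^2<\infty$.

**(R2)** For some $C,\alpha>0$, the means $h_L(\theta)=\mathbf E_\theta Z_L(\theta)$ satisfy
$$\|h_L(\theta)-h_L(\theta')\|\le C^L\|\theta-\theta'\|^\alpha,\qquad L=1,2,\ldots$$

None of these constants has to be known. Both conditions hold, for example, if $f$ does not depend on $\theta$, $g$ is bounded and uniformly Hölder in $\theta$, and the one-step transition law is uniformly Hölder in $\theta$ in total variation. In a regular model, $h_L\to h$ pointwise by uniform integrability.

A *Markov model* has a countable state space with a distinguished state $0$, a function $f$ not depending on $\theta$, and transition matrices $K_\theta$ subject to the following conditions.

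**(M1)** Each $K_\theta$ is irreducible and positive recurrent, and $f$ is integrable under its invariant law $\pi_\theta$.

**(M2)** $\sup_x\sum_y|K_\theta(x,y)-K_{\theta'}(x,y)|\le C\|\theta-\theta'\|^\alpha$ for some $C,\alpha>0$.

**(M3)** The map $g$ is continuous, and locally Lipschitz in its second argument. At least one of $f$ and $g$ is bounded.

Its mean field is $h(\theta)=g(\theta,\pi_\theta(f))$. We assume neither tightness of $\{\pi_\theta\}$ nor a bound on the mean return times.

## 3. PROCEDURES AND CLASSES OF MEAN FIELDS

A *procedure* observes one transition at each time $t=1,2,\ldots$. Before doing so, it either continues the current window or opens a new one at a parameter of its choice. Decisions are Borel functions of a random seed and of all states seen so far. A new window is a fresh trajectory, independent of the past given its parameter.

The parameter in force at time $t$ is the *operating point* $\theta(t)$. The procedure may also announce an estimate $\hat\theta(t)$. In Markov models there are no restarts: each transition is made from the current state according to $K_{\theta(t)}$.

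A *class* is a set $\mathcal H$ of maps $\Theta\to\mathbb R^q$, together with a target $\theta^\star(h)\in\Theta$ for each $h\in\mathcal H$. It is a *root-finding class* if each $h$ is continuous and $\theta^\star(h)$ is its only zero. In a model with mean field $h$, a procedure

- *converges* if $\theta(t)\to\theta^\star(h)$ a.s.;
- is *consistent* if $\hat\theta(t)\to\theta^\star(h)$ a.s.;
- is *weakly consistent* if $\hat\theta(t)\to\theta^\star(h)$ in probability.

The first notion is that of [4]. It forbids a procedure to keep returning to distant parameters to check earlier conclusions.

We say that $H_k\to h$ *boundedly on* $U$ if $\sup_k\|H_k\|_U<\infty$ and $H_k(\theta)\to h(\theta)$ for all $\theta\in U$. The sequence has *finite variation* if, moreover,
$$\sum_k\|H_{k+1}(\theta)-H_k(\theta)\|<\infty,\qquad\theta\in U.$$

In the following conditions, $h,H_1,H_2,\ldots$ range over $\mathcal H$.

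**(W1)** If $H_k\to h$ boundedly on some neighborhood of $\theta^\star(h)$, then $\theta^\star(H_k)\to\theta^\star(h)$.

**(W2)** If $H_k\to h$ boundedly on $\Theta$, then $\theta^\star(H_k)\to\theta^\star(h)$.

**(W3)** There is a probability measure $\mu$ on $\Theta$ such that $H_k\to h$ in $\mu$-measure always implies $\theta^\star(H_k)\to\theta^\star(h)$.

## 4. THE CONVERGENCE RESULTS

**Theorem 1.** *Let $\mathcal H$ be a root-finding class. There is a procedure that converges in every regular model with mean field in $\mathcal H$ if and only if* **(W1)** *holds.*

**Theorem 2.** *Let $\mathcal H$ be a class with arbitrary targets.*

*(a) Suppose the fields are continuous. There is a procedure that is consistent in every regular model with mean field in $\mathcal H$ if and only if* **(W2)** *holds.*

*(b) Suppose the fields are Borel. There is a procedure that is consistent in every model with mean field in $\mathcal H$, regular or not, if and only if* **(W3)** *holds.*

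*In each case, failure of the condition also rules out weak consistency.*

**Theorem 3.** *Let $\mathcal H$ be a uniformly bounded class of continuous fields. Theorems 1 and 2(a), including the assertion on weak consistency, hold for Markov models in place of regular models, provided* **(W1)** *and* **(W2)** *are imposed only on sequences of finite variation.*

The procedures of Theorems 1 and 2 use only the values $Z_L$. The impossibility statements allow all states to be observed. They hold already for one fixed pair $(f,g)$, with $g(\theta,y)=y$.

**Corollary 4.** *A root-finding class with $q=p$ satisfies* **(W1)** *in each of the following cases, where $\theta^\star=\theta^\star(h)$.*

*(i) Every $h$ satisfies $\langle h(\theta),\theta-\theta^\star\rangle<0$ for $\theta\ne\theta^\star$.*

*(ii) For one fixed norm $|\cdot|$, every $h$ satisfies $|\theta+h(\theta)-\theta^\star|<|\theta-\theta^\star|$ for $\theta\ne\theta^\star$.*

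*(iii) Every $h$ equals $-\nabla J$ for some $J$ having $\theta^\star$ as an interior local minimizer.*

*(iv) The fields share a modulus of continuity, and each $\theta^\star$ is an interior zero of non-zero index.*

An asymptotically stable equilibrium has index $(-1)^p$ [16, Thm. 52.1]. By (iv), ODE stability of a unique interior zero therefore suffices when a Lipschitz constant for $h$ is known. Without such knowledge it does not.

**Corollary 5.** *Let $\Theta$ be the unit ball of $\mathbb R^p$, $p\ge2$. Let $\mathcal H$ consist of the smooth fields, bounded by $2$ and pointing inward on the boundary, for which $\dot\theta=h(\theta)$ has a globally exponentially stable equilibrium with a quadratic Lyapunov function. No procedure is weakly consistent for this equilibrium in all Markov models with mean field in $\mathcal H$. The same is true for regular models, even among those whose averages converge exponentially fast in probability at each fixed $\theta$.*

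The criteria also separate gradient observations from cost observations.

**Corollary 6.** *Consider continuously differentiable costs $J$ with a unique global minimizer, taken as the target. If $h=\nabla J$, some procedure is consistent in all regular models. If $h=J$, no procedure is weakly consistent in all regular models, or in all Markov models, even for smooth $J:[-1,1]\to[-1,1]$.*

The obstruction in Corollary 5 disappears as soon as a rate is available at a single point.

**Theorem 7.** *Let $r_L\to0$ be any given positive sequence. There is a procedure that converges to $\theta^\star$ in every regular model whose mean field has exactly one zero $\theta^\star$ and in which $h_L(\theta^\star)=O(r_L)$. The mean field need not be continuous or stable.*

The choice $r_L=1/\log(1+L)$ covers all polynomial rates at once. For the last result we take $q=p$ and use the classical local conditions.

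**(N)** The zero $\theta^\star$ is interior, and $h$ is continuously differentiable near it, with non-singular Jacobian $D$ at $\theta^\star$. Uniformly for $\theta$ near $\theta^\star$,
$$h_L(\theta)-h(\theta)=O(L^{-1}),\qquad \mathbf E_\theta\|Z_L(\theta)-h_L(\theta)\|^4=O(L^{-2}).$$
Moreover, $L\operatorname{Cov}_\theta(Z_L(\theta))\to\Sigma$ as $L\to\infty$ and $\theta\to\theta^\star$.

**Theorem 8.** *The procedures of Theorems 1 and 7 can be chosen so that, in each model they cover which also satisfies* **(N)**,
$$\sqrt t\,(\hat\theta(t)-\theta^\star)\Rightarrow\mathcal N(0,D^{-1}\Sigma D^{-\top}).$$

This is the covariance achieved by averaged stochastic approximation [21]. The time $t$ counts every transition, including those spent on the search.

## 5. MIXTURES OF WINDOWS

We first turn the observations into continuous functions. Let $\delta_L=e^{-L^2}$. Choose a finite set $Q_L\subset\Theta$ and a continuous partition of unity $\{\lambda_{L,\zeta},\ \zeta\in Q_L\}$ such that $\lambda_{L,\zeta}(\theta)=0$ when $\|\theta-\zeta\|\ge\delta_L$.

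Put $R_L=L^{10}|Q_L|$. Let $\hat Z_L(\zeta)$ be the average of $Z_L(\zeta)$ over $R_L$ fresh windows of length $L$, and set

$$u_L(\theta)=\sum_{\zeta\in Q_L}\lambda_{L,\zeta}(\theta)\hat Z_L(\zeta). \tag{5.1}$$

We may regard the $\hat Z_L(\zeta)$ as independent entries of a table drawn in advance. A procedure uncovers an entry by running its windows the first time it is needed. To *read* $u_L$ on $B$ is to uncover the entries with $\zeta$ within distance $\delta_L$ of $B$.

**Lemma 9.** *In a regular model, a.s., $\|u_L-h_L\|_\Theta=O(L^{-2})$. Hence $u_L\to h$ boundedly on $\Theta$.*

**Proof.** By **(R1)** and Chebyshev's inequality,
$$\mathbf P\Big[\max_{\zeta\in Q_L}\|\hat Z_L(\zeta)-h_L(\zeta)\|>L^{-2}\Big]=O(|Q_L|L^4/R_L)=O(L^{-6}).$$
Apply the Borel–Cantelli lemma. By **(R2)**, interpolation adds an error of at most $C^L\delta_L^\alpha=o(L^{-2})$. ■

**Lemma 10** ([12,27]). *Suppose continuous maps $u_L$ converge boundedly on $\Theta$ to a continuous map $h$. Then, for every $k$, $h$ lies in the uniform closure of $\operatorname{conv}\{u_L:L\ge k\}$.*

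**Proof.** By the Riesz representation theorem and dominated convergence, $u_L\to h$ weakly in $C(\Theta;\mathbb R^q)$. A norm-closed convex set is weakly closed. ■

Let $B\subset\Theta$ and $\mathcal K\subset\mathcal H$. The *monitor* for $(B,\mathcal K)$, started at $j$, keeps two integers $k\le n$, both initially equal to $j$. One *check* consists of the following operations.

1. Read $u_n$ on $B$.
2. If $\|v-H\|_B<2^{-k}$ for some $v\in\operatorname{conv}\{u_k,\ldots,u_n\}$ and some $H\in\mathcal K$, raise an *alarm* and replace $k$ by $n+1$. Such an $H$ is called a *witness*.
3. Replace $n$ by $n+1$.

The condition in the second operation defines an open set of values of finitely many table entries. It is therefore Borel for every $\mathcal K$.

**Lemma 11.** *Assume the hypotheses of Lemma 10, and let the monitor be checked infinitely often.*

*(i) If $h\in\mathcal K$, there are infinitely many alarms.*

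*(ii) If there are infinitely many alarms, any sequence of their witnesses converges boundedly to $h$ on $B$. It has finite variation on $B$ if $\{u_L\}$ does.*

**Proof.** If $h\in\mathcal K$, Lemma 10 shows that $k$ cannot remain fixed while $n\to\infty$. This proves (i).

For (ii), let the $i$th alarm use the block $k_i\le L<k_{i+1}$, the mixture $v_i$ and the witness $H_i$. Since $k_i\to\infty$, we have $v_i\to h$ boundedly. Also,
$$\|v_{i+1}(\theta)-v_i(\theta)\|\le\sum_{k_i\le L<k_{i+2}}\|u_{L+1}(\theta)-u_L(\theta)\|.$$
Both conclusions pass to $H_i$, because $\sum_i\|H_i-v_i\|_B\le\sum_i2^{-k_i}<\infty$. ■

## 6. A PROOF OF THEOREMS 1 AND 2(a)

**Sufficiency in Theorem 2(a).** Run the monitor for $(\Theta,\mathcal H)$. Fix a sequence that is uniformly dense in $\mathcal H$. At each alarm, select the first witness in this sequence and announce its target. By Lemmas 9 and 11, a.s. there are infinitely many alarms and the witnesses converge boundedly to $h$. Condition **(W2)** gives consistency. ■

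**Sufficiency in Theorem 1.** Fix a countable base $\mathcal B$ of non-empty open subsets of $\Theta$, and write
$$\mathcal H_B=\{H\in\mathcal H:\theta^\star(H)\notin B\}.$$

We build a tree. Its top node has depth $0$ and carries the set $\Theta$. A node of depth $j$ carrying $B$ has one child for each pair $(B',L)$ such that
$$B'\in\mathcal B,\qquad B'\subset B,\qquad \operatorname{diam}B'\le\frac1{j+1},\qquad L\ge j+1.$$
That child carries $B'$. It is *admissible* if $\|u_L\|_{B'}<1/(j+1)$.

Each node has a list in which each of its children occurs infinitely often. It also has its own monitor for $(B,\mathcal H_B)$, started at $j+1$. Lists and monitors retain their positions between visits.

The procedure starts at the top node and repeats the following *round*.

1. Check the monitor of the current node. If it raises an alarm, move to the parent.
2. Otherwise take the next child $(B',L)$ from the list and read $u_L$ on $B'$. Move to that child if it is admissible, and stay in place if it is not.

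The top node never raises an alarm, since $\mathcal H_\Theta$ is empty. We work on the event of Lemma 9 and write $\theta^\star=\theta^\star(h)$. Call a node *true* if its set contains $\theta^\star$, and *false* otherwise.

*Step 1: A true node raises finitely many alarms.* Otherwise Lemma 11(ii) gives fields $H_i\in\mathcal H_B$ that converge boundedly to $h$ on the neighborhood $B$ of $\theta^\star$. By **(W1)**, their zeros eventually lie in $B$. This contradicts the definition of $\mathcal H_B$.

*Step 2: Only finitely many rounds take place at each node.* If infinitely many take place at a false node, it raises infinitely many alarms by Lemma 11(i). Infinitely many rounds then take place at its parent. Since the top node is true, it suffices to rule out infinitely many rounds at a true node $\nu$.

The $u_L$ are continuous and $u_L(\theta^\star)\to0$. Hence $\nu$ has a child $\nu'$ that is both true and admissible. By Step 1, the entire list of $\nu$ is traversed, so the walk passes from $\nu$ to $\nu'$ infinitely often. Each return to $\nu$ requires an alarm at $\nu'$. This contradicts Step 1.

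*Step 3: The limit.* By Step 2 there is a last round at the top node. After it, the walk stays in the subtree of one child. Repeating this argument gives an infinite branch $(B_j,L_j)$, $j\ge1$, such that the walk eventually stays in the subtree of each of its nodes.

The compact sets $\bar B_j$ decrease to a single point $z$. In the $j$th subtree, all operating points lie within $\delta_{j+1}$ of $B_j$. Therefore $\theta(t)\to z$. Admissibility and continuity give $\|u_{L_j}(z)\|\le1/j$, with $L_j\ge j$. Thus $h(z)=0$, and $z=\theta^\star$. ■

For necessity, take $E=\mathbb R^q$, $f(\theta,x)=x$ and $g(\theta,y)=y$. Any pointwise convergent sequence of Borel maps $\phi_L:\Theta\to\mathbb R^q$ defines a *noise-free model* through

$$\xi_L=L\phi_L(\theta)-(L-1)\phi_{L-1}(\theta). \tag{6.1}$$

Here $Z_L=\phi_L$, and the mean field is $\lim\phi_L$. The model is regular if the $\phi_L$ are uniformly bounded and have Lipschitz constants $O(L)$.

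For each continuous $H$, fix $L$-Lipschitz maps $H^{[L]}$ converging uniformly to $H$. They exist because Lipschitz maps are dense and terms may be repeated.

**Necessity in Theorem 1.** Suppose **(W1)** fails. After passing to a subsequence, we have $h,H_k\in\mathcal H$ and $\varepsilon>0$ such that, with $\theta^\star=\theta^\star(h)$,

$$\|\theta^\star(H_k)-\theta^\star\|>2\varepsilon,\qquad H_k\to h\ \text{ boundedly on }U=\{\theta:\|\theta-\theta^\star\|<2\varepsilon\}. \tag{6.2}$$

Let $\chi:\Theta\to[0,1]$ be Lipschitz, equal to $1$ within distance $\varepsilon$ of $\theta^\star$, and equal to $0$ outside $U$.

Suppose a procedure converges in every regular model with mean field in $\mathcal H$. We construct times $0=N_0<N_1<\cdots$ and maps $\phi_L$ by induction. Assume that $\phi_L$ is defined for $L\le N_{k-1}$. For $L>N_{k-1}$, put
$$\psi_L=\begin{cases}H_k^{[L]}&\text{if }\|H_k^{[L]}-H_k\|_\Theta\le1/k,\\ h^{[L]}&\text{otherwise.}\end{cases}$$

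Let $\mathsf M_k$ be the noise-free model that uses $\phi_L$ up to $N_{k-1}$ and $\psi_L$ afterwards. It is regular and has mean field $H_k$. Hence there is $N_k>N_{k-1}$ such that

$$\mathbf P^{\mathsf M_k}\big[\|\theta(N_k)-\theta^\star\|>\varepsilon\big]\ge1-1/k. \tag{6.3}$$

Complete the induction by setting
$$\phi_L=\chi\psi_L+(1-\chi)h^{[L]},\qquad N_{k-1}<L\le N_k.$$
By (6.2), $\phi_L\to h$ boundedly on $\Theta$, with Lipschitz constants $O(L)$. The resulting model $\mathsf M$ is regular and has mean field $h$.

Run the procedure on $\mathsf M$ and on $\mathsf M_k$ with the same seed. The $L$th state of a window cannot be observed before time $L$, so the two runs agree up to time $N_{k-1}$. They continue to agree up to $N_k$, or until an operating point farther than $\varepsilon$ from $\theta^\star$ is chosen. By (6.3),

$$\mathbf P^{\mathsf M}\big[\|\theta(t)-\theta^\star\|>\varepsilon\text{ for some }N_{k-1}<t\le N_k\big]\longrightarrow1. \tag{6.4}$$

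Such excursions therefore occur infinitely often with probability one, a contradiction. ■

**Necessity in Theorem 2(a).** Use the same construction with $U=\Theta$ and $\chi\equiv1$, and with $\hat\theta(N_k)$ in (6.3). Weak consistency suffices to choose $N_k$. The runs on $\mathsf M$ and $\mathsf M_k$ now agree up to time $N_k$, so the procedure is not weakly consistent in $\mathsf M$. ■

## 7. THE MARKOV CASE

**Sufficiency in Theorem 3.** By Lemma 11(ii) and Section 6, it is enough to construct a table that yields continuous maps $u_L\to h$, boundedly and with finite variation.

Start the chain at $0$, let $\tau$ be its return time, and define
$$T_L(\theta)=\mathbf E_\theta[\tau\wedge L],\qquad G_L(\theta)=\mathbf E_\theta\sum_{\ell=1}^{\tau\wedge L}f(\xi_\ell)\mathbf 1\{\|f(\xi_\ell)\|\le L\},\qquad F_L=\frac{G_L}{T_L}.$$
For each $\theta$, we have $1\le T_L\uparrow\mathbf E_\theta\tau<\infty$ and
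$$\sum_L\|G_{L+1}-G_L\|\le\mathbf E_\theta\sum_{\ell=1}^\tau\|f(\xi_\ell)\|<\infty.$$
By the cycle formula for $\pi_\theta$, it follows that $F_L(\theta)\to\pi_\theta(f)$ with summable increments. Moreover, $\|F_L\|\le L$, and **(M2)** gives
$$\|F_L(\theta)-F_L(\theta')\|\le2CL^3\|\theta-\theta'\|^\alpha.$$

The procedure first waits for a visit to $0$. To uncover the entry $(L,\zeta)$, it runs $R_L$ complete cycles at $\zeta$ and forms the ratio of the empirical versions of $G_L(\zeta)$ and $T_L(\zeta)$. Each cycle ends a.s., and the strong Markov property makes the entries independent.

The empirical denominator is at least $1$, so each entry has mean square error at most $4L^4/R_L$. Interpolate the entries as in (5.1) to obtain $\hat F_L$. The proof of Lemma 9, now with exceptional probabilities $O(L^{-2})$, gives $\|\hat F_L-F_L\|_\Theta=O(L^{-2})$ a.s. By **(M3)**, the maps $u_L(\theta)=g(\theta,\hat F_L(\theta))$ have all the required properties. ■

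**Necessity in Theorem 3.** Let $b=3+\sup_{H\in\mathcal H}\|H\|_\Theta$. The states are $0$ and the pairs $(j,v)$ with $j\ge1$ and $v\in\{-b,b\}^q$. The states with first coordinate $j$ form *layer* $j$. Put $f(0)=0$, $f(j,v)=v$ and $g(\theta,y)=y$.

*Step 1: A chain with a prescribed limit.* Let $\phi_0=0$, and let $\phi_1,\phi_2,\ldots$ be Lipschitz maps bounded by $b-2$ and of finite variation. Define
$$\eta_j=\|\phi_j-\phi_{j-1}\|+2^{-j},\qquad W_j=\prod_{i=1}^j(1+\eta_i),\qquad m_j=\phi_j+\frac{\phi_j-\phi_{j-1}}{\eta_j},$$
with $W_0=1$, and
$$w_{j,v}=W_{j-1}\eta_j\prod_{i=1}^q\frac12\Big(1+\frac{v_im_{j,i}}{b^2}\Big).$$
Since $\|m_j\|\le b-1$, the $w_{j,v}$ are positive Lipschitz functions of $\theta$. Direct calculation gives

$$\sum_vw_{j,v}=W_j-W_{j-1},\qquad \sum_vv\,w_{j,v}=W_j\phi_j-W_{j-1}\phi_{j-1}. \tag{7.1}$$

For numbers $\epsilon_j\in(0,1/2]$, set
$$K_\theta(0,(j,v))=\epsilon_jw_{j,v}(\theta),\qquad K_\theta((j,v),0)=\epsilon_j,$$
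and let the chain stay in place otherwise. Define the *size* of layer $j$ as
$$\epsilon_j\sum_v\big(\|w_{j,v}\|_\Theta+\operatorname{Lip}w_{j,v}\big).$$
It can be made arbitrarily small by the choice of $\epsilon_j$.

If the sizes sum to at most $1/2$, the chain is well defined and irreducible, and **(M2)** holds with $C=\alpha=1$. It is reversible for the weights $1$ at state $0$ and $w_{j,v}$ elsewhere. Finite variation gives $\lim_jW_j(\theta)<\infty$, so the chain is positive recurrent. By (7.1), its mean field is $\lim_j\phi_j$.

*Step 2: The diagonal construction.* Suppose that (6.2) holds with finite variation on $U$, and that a procedure converges in all Markov models with mean field in $\mathcal H$. All chains below start at $0$. Put $j_0=N_0=0$, and assume that $N_{k-1}$ and the layers up to $j_{k-1}$ have been fixed.

For $j>j_{k-1}$, choose Lipschitz maps $\psi_j$ and $\tilde h_j$ within $2^{-j}$ of $H_k$ and $h$, respectively. Consider the two continuations
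$$\psi_j\qquad\text{and}\qquad\chi\psi_j+(1-\chi)\tilde h_j.$$
Choose common $\epsilon_j$ so that, in both, layer $j$ has size at most $2^{-j-1}/(1+N_{k-1})$.

The first continuation defines a Markov model $\mathsf M_k$ with mean field $H_k$. Choose $N_k>N_{k-1}$ satisfying (6.3), and then $j_k>j_{k-1}$ with $N_k2^{-j_k}\le2^{-k}$. Permanently adopt the second continuation, with its $\epsilon_j$, for $j_{k-1}<j\le j_k$.

In that range, the adopted $\phi_j$ is within $2^{-j}$ of $\chi H_k+(1-\chi)h$. The final sequence thus has finite variation and limit $h$. It defines a Markov model $\mathsf M$.

*Step 3: Coupling.* The models $\mathsf M$ and $\mathsf M_k$ share the layers up to $j_{k-1}$ at all parameters. They share the layers up to $j_k$ wherever $\chi=1$. We can therefore couple the runs until $N_k$, or until the first choice after $N_{k-1}$ of a point farther than $\varepsilon$ from $\theta^\star$.

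The coupling fails only if one of the runs enters a layer beyond $j_{k-1}$ by time $N_{k-1}$, or a layer beyond $j_k$ by time $N_k$. By the bounds on the sizes, this has probability at most
$$2^{-j_{k-1}}+N_k2^{-j_k}\longrightarrow0.$$
Hence (6.4) holds, a contradiction. For estimation, take $U=\Theta$ and $\chi\equiv1$, and use $\hat\theta(N_k)$ as before. ■

## 8. CHECKING THE CRITERIA

**Proof of Corollary 4.** Let $H_k\to h$ boundedly on a neighborhood $U$ of $\theta^\star$.

For (i) and (ii), suppose that $\theta^\star(H_k)\to z\ne\theta^\star$ along a subsequence. Choose $\theta\in U$ strictly between $\theta^\star$ and $z$ on the segment joining them.

In case (i), passage to the limit gives $\langle h(\theta),\theta-z\rangle\le0$. Since $\theta-z$ is a negative multiple of $\theta-\theta^\star$, this contradicts the hypothesis on $h$.

In case (ii), put $y=\theta+h(\theta)$. Passage to the limit gives $|y-z|\le|\theta-z|$. Then
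$$|z-\theta^\star|\le|y-z|+|y-\theta^\star|<|\theta-z|+|\theta-\theta^\star|=|z-\theta^\star|,$$
which is impossible.

In case (iii), the local minimum is strict because $\theta^\star$ is the only stationary point. Normalize the potentials $J_k$ of $H_k$ by $J_k(\theta^\star)=J(\theta^\star)$. Integration along segments and dominated convergence give $J_k\to J$ on small closed balls around $\theta^\star$. The convergence is uniform, since the $J_k$ are equi-Lipschitz there. For large $k$, the minimum of $J_k$ over such a ball is attained in its interior. That point is the unique zero of $H_k$.

In case (iv), equicontinuity makes the convergence uniform on small closed balls around $\theta^\star$. For large $k$, the fields $H_k$ and $h$ have the same non-zero degree on such a ball. The ball therefore contains the zero of $H_k$. ■

**Proof of Corollary 5.** Let $h(\theta)=-\theta$. Let $\beta:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,1/2]$ and to $0$ on $[1,\infty)$. Put
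$$\rho_k=4^{-k},\qquad e_k=(\cos2^{-k},\sin2^{-k},0,\ldots,0).$$
Write $\theta=se_k+y$ with $y\perp e_k$, and define
$$H_k(\theta)=c_k(\theta)\Big[-\theta+\tfrac12\beta(\|y\|/\rho_k)e_k\Big],\qquad c_k(\theta)=1-(1-\rho_k)\beta(\|\theta\|/\rho_k).$$
This field is smooth, bounded by $3/2$, and points inward on the unit sphere.

Let $V=(s-\frac12)^2+\|y\|^2/\rho_k^2$. Since $1-\beta(x)\le2x$ for $x\ge0$, the flow of $H_k$ satisfies
$$\dot V\le2c_k\Big[-V+|s-\tfrac12|\,\|y\|/\rho_k\Big]\le-c_kV\le-\rho_kV.$$
Thus $H_k\in\mathcal H$, with equilibrium $e_k/2$.

We have $H_k(0)=\rho_ke_k/2$. If $\theta\ne0$, then $\|y\|\ge\rho_k$ for all large $k$. Indeed, $\|y\|=\|\theta\|\sin2^{-k}$ on the first coordinate axis, and $\|y\|$ has a positive limit off that axis. Hence $H_k(\theta)=-\theta$ for all large $k$.

So $H_k\to h$ boundedly on $\Theta$, with finite variation, while the equilibria stay at distance $1/2$ from that of $h$. Apply Theorems 2(a) and 3. The last assertion holds because, in a noise-free model, the probability of any fixed deviation at a fixed $\theta$ is eventually zero. ■

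**Proof of Corollary 6.** As in Corollary 4(iii), bounded convergence of gradients implies uniform convergence of the normalized costs. The minimizers then converge, so **(W2)** holds.

For cost observations, take $J(\theta)=\theta^2$ and $J_k=(1-\beta_k)J-\beta_k$. Here the $\beta_k$ are smooth, take values in $[0,1]$, have disjoint supports in $[1/2,1]$, and each equals $1$ at exactly one point. Then $J_k\to J$ boundedly and with finite variation. The unique minimizer of $J_k$, however, lies in $[1/2,1]$. Apply Theorems 2(a) and 3. ■

## 9. A RATE AT THE ROOT

Let $s_L=\sqrt{r_L+1/L}$. The *trial* $(B,k)$ starts from $A_{k-1}=\bar B$. For $n=k,k+1,\ldots$, it reads $u_n$ on $A_{n-1}$ and computes
$$A_n=\{\theta\in A_{n-1}:\|u_n(\theta)\|\le s_n\}.$$
It ends when this set is empty.

**Lemma 12.** *Consider a regular model whose mean field has a unique zero $\theta^\star$. The following hold a.s.*

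*(i) If a trial never ends, all its sets contain $\theta^\star$ and their diameters tend to zero.*

*(ii) If $h_L(\theta^\star)=O(r_L)$, there is a finite random $k_0$ such that no trial with $\theta^\star\in\bar B$ and $k\ge k_0$ ends.*

**Proof.** In an endless trial, the $A_n$ are nested non-empty compact sets. Every point of their intersection satisfies $h(\theta)=\lim u_n(\theta)=0$. The intersection is therefore $\{\theta^\star\}$, and compactness gives (i). For (ii), Lemma 9 gives $\|u_L(\theta^\star)\|\le s_L$ for all large $L$. ■

**Proof of Theorem 7.** Run the trials $(\Theta,1),(\Theta,2),\ldots$ in succession. By Lemma 12(ii), one of them never ends. Its operating points lie within $\delta_n$ of $A_{n-1}$, so they converge to $\theta^\star$ by Lemma 12(i). ■

## 10. CLOSING COMMENTS

**a.** Neither the departure from (1.3) nor the regularity in $\theta$ can simply be omitted from Theorem 1.

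**Proposition 13.** *(i) Let $\Theta=[0,1]$ and $h(\theta)=\frac34-\theta$. For any $a_n\downarrow0$ and $\ell_n\uparrow\infty$, there is a regular model with mean field $h$, and with $h_L=h$ on $[\frac12,1]$, in which (1.3) started at $0$ never reaches $\frac12$.*

*(ii) If a root-finding class has uncountably many targets, no procedure converges in all models that satisfy* **(R1)** *and have mean field in the class.*

**Proof.** Part (ii) is proved in Appendix A. For (i), put
$$\rho_L=\min\Big\{\tfrac14,\ \max\big(\tfrac1L,\ \sup\{a_n:\ell_n\ge L\}\big)\Big\},\qquad I_L=[\tfrac12-2\rho_L,\ \tfrac12-\rho_L].$$
Then $\rho_L\downarrow0$. Use the noise-free model
$$\phi_L(\theta)=h(\theta)\min\{1,\operatorname{dist}(\theta,I_L)/\rho_L\}.$$
It is regular and has the stated properties.

While $a_{n+1}>1/4$, the iterate stays at $0$. Afterwards, with $L=\ell_{n+1}$, it does not move if it lies in $I_L$, and it moves by at most $\rho_L$ if it lies to the left of $I_L$. By induction, $\theta_n\le\frac12-\rho_{\ell_n}$ for all $n\ge1$. ■

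**b.** The search of Section 6 also handles several zeros. Suppose each $h$ has a non-empty set $S(h)$ of zeros with the following property: if $H_k\to h$ boundedly on an open set meeting $S(h)$, then $S(H_k)$ eventually meets that set. Take $\mathcal H_B=\{H:S(H)\cap B=\emptyset\}$, and call a node true if its set meets $S(h)$. The same three steps give convergence to a zero of $h$, though not necessarily to one in $S(h)$. This covers gradient fields with finitely many stationary points, at least one of which is an interior local minimizer.

**c.** Our results concern what is possible asymptotically. The search grids are very large, and we claim no finite-time guarantee. Finding economical procedures for the classes of Corollary 4 is a natural next problem.

**d.** Restarts have been removed only for the Markov models of Section 2. We have not characterized convergence for general state processes without restarts, or for discontinuous mean fields without a rate at the zero.

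## APPENDICES

### A. A PROOF OF THEOREM 2(b) AND OF PROPOSITION 13(ii)

**Sufficiency in Theorem 2(b).** Convergence in $\mu$-measure is given by the separable pseudometric
$$d(H,H')=\int\min(1,\|H-H'\|)\,d\mu.$$
Let $H^1,H^2,\ldots$ be dense in $\mathcal H$. At stage $n$, draw $\zeta_1,\ldots,\zeta_n$ independently from $\mu$, and run a window of length $n$ at each. Let $\hat H_n$ minimize
$$\hat d_n(H)=\frac1n\sum_{i=1}^n\min(1,\|Z_n(\zeta_i)-H(\zeta_i)\|)$$
over $H^1,\ldots,H^n$, and announce $\theta^\star(\hat H_n)$.

Hoeffding's inequality and the Borel–Cantelli lemma give
$$\max_{j\le n}|\hat d_n(H^j)-\mathbf E\hat d_n(H^j)|\to0\quad\text{a.s.}$$
By **(P)** and dominated convergence,
$$\sup_H|\mathbf E\hat d_n(H)-d(H,h)|\le\int\mathbf E_\theta\min(1,\|Z_n(\theta)-h(\theta)\|)\,\mu(d\theta)\to0.$$
Hence $d(\hat H_n,h)\to0$ a.s., and **(W3)** gives consistency. ■

**Necessity in Theorem 2(b).** Fix a weakly consistent procedure. For each finite string of rational vectors, consider the law, over the seed, of the operating point chosen after observing that string. Let $\mu$ be a mixture of these countably many laws with positive weights. In any model with rational states, the procedure a.s. avoids any given $\mu$-null set.

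Suppose $H_k\to h$ in $\mu$-measure while the targets stay away from $\theta^\star(h)$. Along a subsequence, the convergence is pointwise outside a Borel null set $\mathcal Z$.

Now let $H^{[L]}$ denote $H$ rounded to the grid $L^{-1}\mathbb Z^q$, and repeat the construction used for Theorem 2(a). All states (6.1) are rational, and $\phi_L\to h$ outside $\mathcal Z$. Redefine $\phi_L=h^{[L]}$ on $\mathcal Z$. This a.s. leaves the run unchanged, and it produces a model with mean field $h$ in which weak consistency fails. The contradiction shows that **(W3)** holds with this $\mu$. ■

**Proof of Proposition 13(ii).** Suppose such a procedure exists, and define $\mu$ as above. Choose $h\in\mathcal H$ whose zero $z$ is not an atom of $\mu$, and $H\in\mathcal H$ with a different zero.

In the rounded model $\{h^{[L]}\}$, we have $\theta(t)\to z$ a.s. By Egorov's theorem there are constants $\rho_t\downarrow0$ such that, with probability at least $1/2$,
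$$0<\|\theta(t)-z\|\le\rho_t\quad\text{for all }t.$$
Let $\phi_L=h^{[L]}$ where $0<\|\theta-z\|\le\rho_L$, and $\phi_L=H^{[L]}$ elsewhere. This model satisfies **(R1)** and has mean field $H$. On the event above it produces the same observations as the first model. The operating points then converge to $z$, a contradiction. ■

### B. A PROOF OF THEOREM 8

*Step 1: The search.* For Theorem 7, use the procedure of Section 9. For Theorem 1, take $r_L=1/L$, and begin each round at a node of depth $j$ carrying $B$ with the trial $(B,j+1)$.

Define the *current set* as the last non-empty $A_n$ of the running trial, or as $\bar B$ if no trial is running. If some trial never ends, Lemma 12(i) applies. Otherwise the walk is that of Section 6, and both the current sets and the operating points converge to $\theta^\star$.

Under **(N)** the second alternative is impossible. Indeed, $\theta^\star\in\bar B_j$ along the limiting branch, so Lemma 12(ii) would produce an endless trial. Thus the current sets always converge to $\{\theta^\star\}$, and under **(N)** they eventually contain $\theta^\star$.

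*Step 2: The recursion.* We combine the search with an adaptive Newton recursion in the manner of Venter [24]. It runs in stages $n=3,4,\ldots$ from any $\theta_3\in\Theta$. Put $c_n=1/\log n$, and let $\mathbf e_1,\ldots,\mathbf e_p$ be the coordinate vectors. During stage $n$, announce $\theta_n$ and do the following.

1. Run windows of length $n^2$ at $\theta_n$ and at each $\Pi_\Theta(\theta_n+c_n\mathbf e_i)$. Let $D_n$ be the matrix of the resulting differences, divided by $c_n$.
2. Run a window of length $n^3$ at $\theta_n$, with result $Z^{(n)}$.
3. Credit the search with one transition. Let it run its next window if its unspent credit suffices.
4. Let $C_n$ consist of the points of $\Theta$ within $c_n$ of the convex hull of the current set. Put
$$\theta_{n+1}=\Pi_{C_n}\Big\{\theta_n-\frac4nD_n^{-1}Z^{(n)}\Big\},$$
where $D_n^{-1}$ means $0$ if $D_n$ is singular.

Every search window is eventually run, so $C_n$ converges to $\{\theta^\star\}$. All operating points therefore converge, whether or not **(N)** holds.

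*Step 3: The limit law.* Assume **(N)**. Write $\Delta_n=\theta_n-\theta^\star$ and $\gamma_n=Z^{(n)}-h(\theta_n)$.

Near $\theta^\star$, each window in the first two operations has an error exceeding $n^{-1/4}$ with conditional probability $O(n^{-3/2})$. So a.s. this happens finitely often, and $D_n\to D$. The error before projection is then

$$\Big(1-\frac4n\Big)\Delta_n+o(n^{-1})\|\Delta_n\|-\frac4nD_n^{-1}\gamma_n. \tag{B.1}$$

Eventually $\theta^\star\in C_n$, so projection does not increase the error. This gives
$$\|\Delta_{n+1}\|\le(1-2/n)\|\Delta_n\|+O(n^{-5/4}),$$
and hence $\Delta_n=O(n^{-1/4})$. Thus (B.1) is $o(c_n)$, and the projection is eventually inactive.

Fix a neighborhood of $\theta^\star$ on which **(N)** applies. Let $\mathcal E_i$ be the event that $\theta_i$ lies in it and $\|D_i^{-1}\|\le\|D^{-1}\|+1$. This event is determined before the long window of stage $i$, and a.s. it holds for all large $i$. Define the martingale
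$$M_n=\sum_{i<n}\frac{4(i+1)^4}{i}\,\mathbf 1_{\mathcal E_i}D_i^{-1}\big(Z^{(i)}-h_{i^3}(\theta_i)\big).$$

Put $\Gamma=D^{-1}\Sigma D^{-\top}$. The increments have conditional covariances $16i^3(\Gamma+o(1))$ and fourth moments $O(i^6)$. The martingale central limit theorem [15, Cor. 3.1] gives $M_n/n^2\Rightarrow\mathcal N(0,4\Gamma)$. Also, $\mathbf E\|M_n\|=O(n^2)$.

Let $y_n=n^4\Delta_n+M_n$. By (B.1) and the bias bound in **(N)**, for large $n$,
$$\|y_{n+1}\|\le\|y_n\|+\frac{\kappa_n}{n}\big(\|y_n\|+\|M_n\|\big)+O(1),$$
where $0\le\kappa_n\le1$ and $\kappa_n\to0$ a.s. Dividing by $n+1$ and summing, we obtain
$$\frac{\|y_n\|}{n^2}\le o(1)+\frac1n\sum_{i<n}\kappa_i\frac{\|M_i\|}{i^2}.$$
The right side tends to zero in probability. Hence $n^2\Delta_n\Rightarrow\mathcal N(0,4\Gamma)$.

Finally, stage $n$ ends at time $n^4/4+O(n^3)$. This time is non-random except for at most $n$ search transitions. The stage in force at time $t$ is therefore one of two consecutive non-random integers. Since $(M_{n+1}-M_n)/n^2\to0$ in probability, the stated limit follows. ■
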